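# The Price of Truthfulness in Submodular Prediction with Strategic Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a learner who repeatedly chooses $m$ out of $K$ forecasters and earns a submodular function of their accuracies. The forecasters want to be chosen in future rounds and may misreport to that end. We ask what fraction of the best fixed team's utility can be guaranteed if every report must be exactly incentive-compatible. The answer depends on the number of outcomes. For binary events it is a constant: an efficient algorithm guarantees $1/8$ for every monotone submodular way of combining the experts, and no algorithm guarantees more than $3/4$. For events with three or more outcomes and the standard product utility, it is $m^{-1/4}$, up to the fourth root of a logarithm. The algorithm attaining this ratio is efficient, while the impossibility holds even with unlimited computation. Without incentive constraints, $1-1/e$ is efficiently attainable for any number of outcomes.

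## 1 Introduction

In prediction with expert advice, a learner uses the track records of $K$ experts to decide whom to follow. When the experts are people or firms, being followed is a prize, and they may distort their forecasts to win it. The usual remedy is to tie each expert's chances to a proper scoring rule.

This remedy is in tension with choosing a *team*. A good team has members who are right when the others are wrong. An expert who knows this can make herself look useful by contradicting the others, whatever she believes. A learner who ignores complementarity, on the other hand, may hire $m$ copies of one forecaster and lose a factor of $m$. We determine how much complementarity can be rewarded without rewarding lies.

### 1.1 Related work

Roughgarden and Schrijvers [2] introduced online prediction with selfish experts. Freeman et al. [3] gave the no-regret WSU algorithm, which is truthful for experts who look one round ahead. For experts who look further, Frongillo et al. [4] obtained approximate truthfulness. Komiyama et al. [6] obtained exact truthfulness with regret $\tilde O(\sqrt{KT})$, using the lotteries of Witkowski et al. [5]. These algorithms choose one expert, which guarantees only a $1/m$ fraction of the best team's utility.

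The closest work is that of Sadeghi and Fazel [1]. They introduced the strategic $m$-experts problem with the submodular utility $1-\prod_{i\in S}\ell_i$, where $\ell_i$ is the quadratic loss of expert $i$. Building on online submodular maximization [7, 8], they obtained the ratio $1-c_f/e$, where $c_f$ is the curvature. They state that their algorithm is incentive-compatible for one-round incentives and that their results extend to categorical outcomes. Section 3.2 shows that this algorithm can be manipulated. Team selection from individual scores, without incentives, is studied in [9].

We borrow several tools. Updating one randomly chosen counter per round comes from [5, 6], and choosing one element from each random group comes from [10]. Evaluating some agents by the reports of others, who cannot profit from that evaluation, is familiar from auctions with interdependent values [11]. We also use mixtures of elementary bets [12] and the Prod update [13].

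### 1.2 Contributions

The table gives our bounds on the best approximation ratio for the utility of [1], with $N$ outcomes, $T$ rounds, $m\ge2$ and many experts.

| Outcomes | Efficient truthful algorithm | Limit for every truthful algorithm |
|---|---|---|
| $N=2$ | $1/8$ (Theorem 2) | $3/4$ (Theorem 5) |
| $N\ge3$ | $\Omega\big((m\ln(NT))^{-1/4}\big)$ (Theorem 3) | $O(m^{-1/4})$ (Theorem 4) |

Both algorithms are exactly incentive-compatible for experts who care about any future rounds, and their additive regret is $O(m\sqrt{KT\ln K})$. To our knowledge, no exactly truthful algorithm for such experts was known to improve on $1/m$.

The binary guarantee holds for every normalized proper loss and every monotone submodular way of combining the experts. We also show that $1-c_f/e$ is unattainable for forward-looking experts, even when $N=m=2$. We have not optimized constants. Proofs are in Appendix A.

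## 2 Preliminaries

**Notation.** Let $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$. Outcomes lie in $\{0,\dots,N-1\}$. A report is a distribution over outcomes, and $e_r$ is the point mass on $r$. When $N=2$, we identify a report with the probability it gives to outcome 1. For a nonnegative vector $q$, the sum of its entries is $|q|$.

For a set function $f$, write $f(i|A)=f(A\cup\{i\})-f(A)$. We call $f$ monotone submodular if these marginals are nonnegative and nonincreasing in $A$. We always assume $f(\emptyset)=0$. The curvature is $c_f=1-\min_i f(i|[K]\setminus\{i\})/f(\{i\})$.

A function $\Phi(p,r)$ is a *proper score* if $\mathbb E_{r\sim b}\Phi(b,r)\ge\mathbb E_{r\sim b}\Phi(p,r)$ for all $b$ and $p$. Properness is preserved by nonnegative combinations and by adding functions of $r$ alone.

The quadratic loss is $\ell(p,r)=\frac12\|p-e_r\|_2^2\in[0,1]$, which equals $(p-r)^2$ when $N=2$. The corresponding *accuracy* is
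$$a(p,r)=1-\ell(p,r)=p_r+\tfrac12(1-\|p\|_2^2).$$
With $\rho=1-\max_{j\ne r}p_j$, we have
$$\rho/2\le a(p,r)\le2\rho.\tag{1}$$
To see this, let $j$ attain the maximum. The lower bound follows from $\|p\|_2^2\le p_r+p_j$. The upper bound follows from $p_r\le\rho$ and $1-\|p\|_2^2\le1-p_j^2\le2\rho$.

## 3 $m$-experts problem with forward-looking experts

Let $K>m$. Beliefs $b_{i,t}$ and outcomes $r_t$ are fixed in advance by an adversary. In round $t\in[T]$, the learner chooses a set $S_t$ of $m$ experts on the basis of earlier rounds. It then observes all reports $p_{i,t}$ and the outcome $r_t$. Unless stated otherwise, its utility is
$$f_t(S)=1-\prod_{i\in S}\ell(b_{i,t},r_t).$$
With $\mathrm{OPT}=\max_{|S|=m}\sum_tf_t(S)$, the $\alpha$-regret is
$$\alpha\text{-}R_T=\alpha\,\mathrm{OPT}-\mathbb E\sum_tf_t(S_t).$$

Let $\pi_{i,t}$ be the probability that $i\in S_t$, viewed as a measurable function of the earlier reports and outcomes.

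**Definition 1.** An algorithm is *incentive-compatible* if the following holds for every expert $i$ and all rounds $t<t'$. However the reports other than $p_{i,t}$ and the outcomes other than $r_t$ are fixed, the map $(p_{i,t},r_t)\mapsto\pi_{i,t'}$ is a proper score.

A truthful report then maximizes every nonnegative combination of the expert's future selection probabilities. We therefore evaluate such algorithms with $p_{i,t}=b_{i,t}$.

The case $t'=t+1$ is the definition in [1]. Definition 1 is the exact version of the extension to later rounds discussed after Theorem 3 of [1], and the lottery mechanisms of [5, 6] satisfy it.

By changing one report at a time, Definition 1 implies the forward-looking notion of [3], in which an expert plans all her reports under independent beliefs. It is more demanding, because it does not assume that the expert expects her own later forecasts to be correct. Our impossibility results use this feature. As in [1, 3], rivals' reports are held fixed, so we do not treat the beliefs in [6] that correlate those reports with the outcome.

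### 3.1 Motivating applications

The two applications proposed in [1] fall on opposite sides of our results. Choosing a panel to forecast two-sided matches or elections has $N=2$, where truthfulness costs a constant factor. In paging with advice, the outcome is the next requested file. There, three files already force a loss polynomial in $m$.

### 3.2 Naive approach

Greedy algorithms reward expert $i$ with her marginal gain $a(p_i,r)\prod_{j\in S}\ell(p_j,r)$. The proof of Theorem 6 in [1] treats this as proper because she cannot influence the product. But the product depends on $r$, and weighting a proper score by a function of the outcome does not preserve properness.

For example, run Algorithm 1 of [1] with $m=2$ and WSU step size $\eta\le1/2$. In round 1, let expert $i$ report $p$ and everyone else report $0$.

- If $r_1=1$, her reward exceeds the others' by $2p-p^2$ in both WSU instances.
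- If $r_1=0$, it falls short by $p^2/2$ in the first instance and ties in the second.

These statements ignore the event, of probability $1/K$, that she is drawn first. Up to $O(\eta/K)$, the quantity $K\pi_{i,2}$ is therefore $2+2\eta(2p-p^2)$ if $r_1=1$, and $2-\eta p^2/2$ if $r_1=0$. With belief $1/2$, her best report tends to $4/5$ as $K$ grows.

One can restore the one-round condition by running separate copies on odd and even rounds, since $\pi_{i,t+1}$ then ignores round $t$. This only postpones the profit from lying by one round, which is why we require all $t'>t$.

## 4 Online shadow greedy algorithm

We split the experts into $m$ ordered groups and give each group one seat. In every round, group $k$ supplies a team member $v_k$ and a *shadow* $u_k$. Being a shadow earns nothing, but the shadow's report helps define the scores of later groups. Each expert $i$ has two rewards: $Z_i$ governs her chance of being a member, and $Y_i$ her chance of being a shadow.

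> **Algorithm 1: Online shadow greedy**
>
> **Initialization.** Put $m$ distinct, uniformly random experts into groups $G_1,\dots,G_m$, one per group. Put every other expert into an independent uniformly random group. Set all counters $\nu_i,\nu_i'$ to $0$, and set $\eta=2\sqrt{K\ln K/T}$.
>
> **For** $t=1,\dots,T$:
> 1. For each $k$, independently draw $v_k\in G_k$ with probabilities proportional to $e^{-\eta\nu_i}$, and $u_k\in G_k$ with probabilities proportional to $e^{-\eta\nu'_i}$.
> 2. Play $S_t=\{v_1,\dots,v_m\}$. Observe the reports and the outcome, and compute the rewards.
> 3. Pick one of the $2K$ counters uniformly at random. If it is $\nu_i$, add $1$ with probability $(2-Z_i)/4$. If it is $\nu_i'$, add $1$ with probability $(2-Y_i)/4$.

Within a round we drop the index $t$ and write $V_k=\{v_1,\dots,v_k\}$ and $U_k=\{u_1,\dots,u_k\}$. The following condition reduces the design problem to a single round.

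**Condition 1.** There are constants $A>0$, $B\in[0,4]$ and $\varepsilon\ge0$ such that:

(a) For $i\in G_k$, the rewards $Z_i,Y_i\in[-2,2]$ are functions of $(p_i,r)$. These functions are determined by the identities and current reports of $v_1,u_1,\dots,v_{k-1},u_{k-1}$, and $Z_i$ is a proper score.

(b) For all truthful reports, all outcomes and all choices of $v_k,u_k,o_k\in G_k$,
$$f(\{o_1,\dots,o_m\})\le Af(V_m)+\varepsilon+B\sum_{k=1}^m\big(Z_{o_k}-Z_{v_k}+Y_{o_k}-Y_{u_k}\big).$$

**Theorem 1.** *Suppose the utilities are monotone submodular and Condition 1 holds. Then Algorithm 1 is incentive-compatible, and*
$$A\cdot\mathbb E\sum_tf_t(S_t)\ge(1-1/e)\,\mathrm{OPT}-\varepsilon T-16Bm\sqrt{KT\ln K}.$$

### 4.1 Binary outcomes

Here we can treat a more general model. Let $\ell$ be any $[0,1]$-valued loss such that $-\ell$ is proper and $\ell(0,0)=\ell(1,1)=0$. Let $g:2^{[K]}\to[0,1]$ be monotone submodular.

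For an outcome $r$, let $S^r$ keep each $i\in S$ independently with probability $1-\ell(p_i,r)$. The utility at the realized outcome $r$ is $f(S)=\mathbb E\,g(S^r)$. Taking $g(S)=\mathbf 1\{S\ne\emptyset\}$ recovers the product utility.

Write $D_i^r(S)=\mathbb E\,g(i|S^r)$ and $W_k=V_k\cup U_k$. For $i\in G_k$, define
$$w_i=\max\{D_i^0(W_{k-1}),D_i^1(W_{k-1})\},\qquad \mathrm{pen}_i=\big(w_i-D_i^r(V_{k-1})\big)_+\,\ell(p_i,r),$$
$$Z_i=\min\{w_i,D_i^r(V_{k-1})\}-w_i\,\ell(p_i,r),\qquad Y_i=\mathrm{pen}_i-\tfrac12f(i|W_{k-1}).\tag{2}$$

The weight $w_i$ does not depend on the outcome, so $Z_i$ is proper. The cost is the penalty $\mathrm{pen}_i$: an expert is charged for errors that did the team no harm. Many useful experts might be charged for the same rounds. The shadows prevent this, because a shadow who pays the penalty lowers the weights of later groups.

**Theorem 2.** *For $N=2$, Algorithm 1 with rewards (2) is incentive-compatible and satisfies*
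$$\tfrac18\text{-}R_T\le7m\sqrt{KT\ln K}.$$

The algorithm runs in polynomial time whenever the quantities $D_i^r$ can be evaluated efficiently. For the product utility they are products of losses.

### 4.2 Categorical outcomes

We return to the quadratic loss and the product utility, with any $N$. Fix $\varepsilon\in(0,1]$ and set
$$\Lambda=\min\{m,\ln(6N/\varepsilon)\},\qquad\theta=\tfrac12(m\Lambda)^{-1/4},\qquad\lambda=\tfrac14\sqrt{\Lambda/m}.$$

In every round we process the groups in order and carry a vector $q_k\in\mathbb R_+^N$ from each group to the next. Every entry of $q_1$ is $\varepsilon\lambda/(4N)$. The outcomes already *covered* before group $k$ are
$$C_k=\Big\{l:\prod_{i\in V_{k-1}}\ell(p_i,l)\le\tfrac12\Big\}.$$

If $|q_k|>\lambda$, the group is *inactive*: all its rewards are $0$, and $q_{k+1}=q_k$.

Otherwise, we offer a bet for each outcome $j$ and each $\gamma\in[0,1]$. Let $x^{j,\gamma}\in\mathbb R^N$ have entry $\gamma$ at $j$ and $-1$ elsewhere. The bet pays
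$$y^{j,\gamma}_r=\begin{cases}\theta x_r^{j,\gamma}&\text{if }r\in C_k\cup\{j\},\\[2pt]-1-\sum_{l\in C_k}q_{k,l}\,x_l^{j,\gamma}&\text{otherwise.}\end{cases}$$
A report $p$ *takes* the bet if $\langle p,y^{j,\gamma}\rangle>0$. Let $I^{j,\gamma}(p)$ be the indicator of this event, and define $\xi_k(p)\in\mathbb R^N$ by
$$\xi_{k,l}(p)=\mathbf 1\{l\in C_k\}\int_0^1\sum_jI^{j,\gamma}(p)\,x_l^{j,\gamma}\,d\gamma.$$
For $i\in G_k$, the rewards are
$$Z_i=\mathbf 1\{r\notin C_k\}+\int_0^1\sum_jI^{j,\gamma}(p_i)\,y_r^{j,\gamma}\,d\gamma,\qquad Y_i=\begin{cases}-\theta\,\xi_{k,r}(p_i)&\text{if }r\in C_k,\\ \langle q_k,\xi_k(p_i)\rangle&\text{otherwise.}\end{cases}\tag{3}$$
Finally, set $\Delta_k=\xi_k(p_{v_k})-\xi_k(p_{u_k})$ and $q_{k+1,l}=q_{k,l}(1+\lambda\Delta_{k,l})$. Since $\langle p,y^{j,\gamma}\rangle$ is affine in $\gamma$, all the integrals have closed forms.

On uncovered outcomes, $Z_i$ tracks the marginal gain within a factor $O(1/\theta)$, apart from the correction involving $q_k$. On covered outcomes it adds an unwanted term of size at most $\theta$. These terms could sum to $\theta m$ over the groups. The vector $q_k$ reduces their net effect to $O(\theta\sqrt{m\Lambda})$, and balancing this against $1/\theta$ gives the exponent $1/4$.

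**Theorem 3.** *Let $\alpha=\frac1{200}(m\Lambda)^{-1/4}$. For every $N$, Algorithm 1 with rewards (3) is incentive-compatible, runs in polynomial time, and satisfies*
$$\alpha\text{-}R_T\le2\alpha\varepsilon T+m\sqrt{KT\ln K}.$$

Taking $\varepsilon=1/T$ gives the ratio in Section 1.2. This ratio never falls below $m^{-1/2}/200$, however large $N$ and $T$ are.

## 5 Impossibility results

The exponent in Theorem 3 is optimal as soon as there is a third outcome.

**Theorem 4.** *Let $N\ge3$, $K\ge2m^{5/4}$ and $\alpha\ge44m^{-1/4}$. For every $T$ and every incentive-compatible algorithm, there is a sequence of beliefs and outcomes on which*
$$\alpha\text{-}R_T\ge(\alpha-44m^{-1/4})\,T/40.$$

In the hard instance, outcome 2 usually occurs, while the experts usually predict 0 or 1. Each of $m$ *specialists* occasionally hedges between 0 and 1, and together they earn constant utility. Every other expert is a *decoy*, who occasionally puts mass about $\delta$ on outcome 2.

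A proper score can favor the hedge on outcome 2 only if it also rewards telling 0 from 1. A handicap of order $1/(m\delta)$ at that task therefore cancels a specialist's advantage. We handicap all specialists at once by making their majority wrong on a share of about $1/(\delta\sqrt m)$ of the rounds. A team of decoys earns $O(\delta+1/(\delta\sqrt m))$, and we choose $\delta=m^{-1/4}$.

The hard instance has $\mathbb E\,\mathrm{OPT}\ge T/40$. For fixed $N\ge3$, consider guarantees of the form $\alpha(\mathrm{OPT}-T/80)-o(T)$. The proof of Theorem 4, together with Theorem 3 at $\varepsilon=1/160$, shows that the best such $\alpha$ is $\Theta(m^{-1/4})$, with no logarithmic gap.

Truthfulness also has a cost for binary outcomes.

**Theorem 5.** *Let $N=2$, with the quadratic loss and the product utility. Every incentive-compatible algorithm has the following worst-case regret, with constants independent of $T$.*

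*(a) If $m\ge2$ and $\alpha>\frac34+\frac m{4(K-m+1)}$, then $\alpha\text{-}R_T=\Omega(T)$.*

*(b) If $m=2$ and $K\ge21$, then $(1-c_f/e)\text{-}R_T=\Omega(T)$, where $f=\sum_tf_t$.*

Theorems 4 and 5 make no computational assumptions. They also hold if Definition 1 is required only for the total $\sum_{t'}\pi_{i,t'}$.

## 6 Conclusion and future directions

For forward-looking experts, exact truthfulness costs a constant factor in the submodular $m$-experts problem when outcomes are binary. With three or more outcomes it costs a factor $\tilde\Theta(m^{1/4})$.

Three questions remain open. The first is the best binary constant, and in particular whether $1-1/e$ is attainable. The second is whether the logarithm in Theorem 3 is needed when $\mathrm{OPT}$ is much smaller than $T$. The third is whether the impossibility results survive under the weaker forward-looking notion of [3].

## Appendix A: Missing proofs

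### A.1 Proof of Theorem 1

**Incentive compatibility.** Implement every random choice with its own independent uniform random number. Fix $i$ and $t<t'$, and fix all reports and outcomes except $p_{i,t}$ and $r_t$. Condition on the partition, and say $i\in G_k$. Condition also on all other random numbers except two: the one that draws $v_k$ in round $t'$, and the coin that decides the increment in round $t$.

Given the counters in round $t'$, expert $i$ is chosen with probability
$$e^{-\eta\nu_i}\Big/\sum_{j\in G_k}e^{-\eta\nu_j}.$$
Call a counter *relevant* if it belongs to one of $G_1,\dots,G_{k-1}$, or is $\nu_j$ for some $j\in G_k$. By Condition 1(a), the increments of relevant counters depend on the algorithm's state only through the counters of $G_1,\dots,G_{k-1}$.

Suppose the counter picked in round $t$ is not $\nu_i$. By induction over rounds, no relevant counter depends on $p_{i,t}$. The conditional selection probability is then a function of $r_t$ alone, so it is proper.

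Suppose instead that $\nu_i$ is picked. No other counter moves in round $t$, and the value of $\nu_i$ affects no later increment of a relevant counter. The conditional selection probability is therefore
$$P_0-(P_0-P_1)\,\frac{2-Z_i(p_{i,t},r_t)}4,$$
where $P_0\ge P_1$ are its values without and with the increment. Neither value depends on $(p_{i,t},r_t)$, so this is proper too. Averaging over the conditioning gives Definition 1.

**Regret within a group.** Fix the partition, a group $G_k$ and an expert $o\in G_k$. Let $x_t$ be the distribution of $v_k$ in round $t$. Let $z_t\in\{0,1\}^{G_k}$ be that round's increments of the counters $\nu_i$. Applying $e^{-s}\le1-s+s^2/2$, valid for $s\ge0$, to the potential $\ln\sum_{i\in G_k}e^{-\eta\nu_i}$ gives
$$\sum_t\big(\langle x_t,z_t\rangle-z_{t,o}\big)\le\frac{\ln K}\eta+\frac\eta2\sum_t\langle x_t,z_t\rangle.$$

Given everything before step 3 of round $t$, the mean of $z_{t,i}$ is $(2-Z_i)/(8K)\le1/(2K)$. The rewards of $G_k$ do not depend on the current draw of $v_k$. Hence
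$$\mathbb E\sum_t(Z_o-Z_{v_k})\le\frac{8K\ln K}\eta+2\eta T=8\sqrt{KT\ln K}.\tag{4}$$
The same argument gives the same bound for $\mathbb E\sum_t(Y_o-Y_{u_k})$.

**The random partition.** Let $O^*$ be an optimal team and $F=\sum_tf_t$. Choose $o_k$ uniformly from $O^*\cap G_k$ if that set is nonempty, and arbitrarily from $G_k$ otherwise.

Suppose exactly $n$ members of $O^*$ are not among the $m$ experts placed first. The expected number of groups that miss $O^*$ is then
$$n(1-1/m)^n\le ne^{-n/m}\le m/e.$$
By symmetry, each member of $O^*$ lies in $O=\{o_1,\dots,o_m\}$ with probability at least $1-1/e$.

Monotonicity and submodularity give
$$F(O)\ge\sum_{i\in O\cap O^*}F\big(i\,\big|\,O^*\cap[i-1]\big),$$
so $\mathbb E F(O)\ge(1-1/e)\mathrm{OPT}$. To finish, sum Condition 1(b) over the rounds, take expectations, and apply (4) and its analogue for $Y$ to each group. ∎

### A.2 Proof of Theorem 2

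Condition 1(a) is immediate from (2). We verify (b) with $A=5$, $B=2$ and $\varepsilon=0$. Let $r$ be the realized outcome.

**Bounds on the score.** For $i\notin S$ we have $f(i|S)=(1-\ell(p_i,r))D_i^r(S)$, and $D_i^r(S)$ is nonnegative and nonincreasing in $S$. In particular, $f$ is monotone submodular. For $i\in G_k$, we can rewrite the score as
$$Z_i=\min\{w_i,D_i^r(V_{k-1})\}\,(1-\ell(p_i,r))-\mathrm{pen}_i.$$
The minimum lies between $D_i^r(W_{k-1})$ and $D_i^r(V_{k-1})$. Thus
$$f(i|W_{k-1})-\mathrm{pen}_i\le Z_i\le f(i|V_{k-1}).\tag{5}$$

**The shadows' total penalty.** We claim that
$$\sum_k\mathrm{pen}_{u_k}\le f(V_m).\tag{6}$$

First, $\ell(p,0)+\ell(p,1)\le1$ for every $p$. For $0<p\le1/2$, comparing the reports $p$ and $0$ under belief $p$ gives
$$p\big(\ell(p,0)+\ell(p,1)\big)\le(1-p)\ell(p,0)+p\,\ell(p,1)\le p\,\ell(0,1)\le p.$$
The case $p=0$ is trivial, and the case $p\ge1/2$ is symmetric.

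Now let $P=U_m^{1-r}$ and $Q=V_m^r$ be independent random subsets, and put $P_k=P\cap U_k$. Since $D_i^r(W_{k-1})\le D_i^r(V_{k-1})$, the penalty of $u_k$ can be positive only if
$$w_{u_k}=D_{u_k}^{1-r}(W_{k-1})\le\mathbb E\,g(u_k|P_{k-1}).$$
Moreover, $D_{u_k}^r(V_{k-1})\ge\mathbb E\,g(u_k|P_{k-1}\cup Q)$ and $\ell(p_{u_k},r)\le\Pr[u_k\in P]$. Therefore
$$\mathrm{pen}_{u_k}\le\Pr[u_k\in P]\cdot\mathbb E\big[g(u_k|P_{k-1})-g(u_k|P_{k-1}\cup Q)\big].$$
This also holds when the penalty is zero, because the right side is nonnegative.

The event $u_k\in P$ is independent of $(P_{k-1},Q)$. The right side therefore equals
$$\mathbb E\big[g(P_k)-g(P_{k-1})\big]-\mathbb E\big[g(P_k\cup Q)-g(P_{k-1}\cup Q)\big].$$
Summing over $k$ gives $\mathbb E[g(P)-g(P\cup Q)+g(Q)]\le\mathbb E\,g(Q)=f(V_m)$, which proves (6).

**Combining the bounds.** Let $O=\{o_1,\dots,o_m\}$. By monotonicity and submodularity,
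$$f(O)\le f(W_m)+\sum_kf(o_k|W_{k-1})\le f(V_m)+\sum_k\big[f(u_k|W_{k-1})+f(o_k|W_{k-1})\big].$$
The definition of $Y$ gives $f(u_k|W_{k-1})=2\,\mathrm{pen}_{u_k}-2Y_{u_k}$. Together with (5), it also gives $f(o_k|W_{k-1})\le2Z_{o_k}+2Y_{o_k}$. Finally, (5) gives $\sum_kZ_{v_k}\le f(V_m)$. Using (6), we obtain
$$f(O)\le5f(V_m)+2\sum_k\big(Z_{o_k}-Z_{v_k}+Y_{o_k}-Y_{u_k}\big).$$
Theorem 1 now applies, and $(1-1/e)/5>1/8$. ∎

### A.3 Proof of Theorem 3

Note that $\Lambda\ge1$, $\theta\le1/2$ and $\lambda\le1/4$. For inactive groups, set $\Delta_k=0$.

**The bets.** In an active group, a bet on $j$ pays $\theta\gamma$ at $j$. At every other outcome it pays between $-3/2$ and $-\theta$. Consequently,
$$\theta\gamma p_j>\tfrac32(1-p_j)\quad\Longrightarrow\quad p\text{ takes bet }(j,\gamma)\quad\Longrightarrow\quad\gamma p_j>1-p_j.\tag{7}$$
A report can thus bet only on an outcome with $p_j>1/2$, so it takes at most one bet for each $\gamma$. It follows that $|\xi_{k,l}|\le1$, that $|\Delta_{k,l}|\le2$, that $q_k$ stays positive, and that all rewards lie in $[-2,2]$.

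The bets depend only on the reports of earlier members and shadows. A truthful report takes exactly the bets with positive expected value, so $Z_i$ is proper. This proves Condition 1(a).

**The sum of the two rewards.** Let $r$ be the realized outcome, and put $\sigma_i=Z_i+Y_i$ for $i\in G_k$. If the group is inactive or $r\in C_k$, then $\sigma_i=0$. Otherwise, we claim that
$$\tfrac14\,a(p_i,r)\le\sigma_i\le\tfrac6\theta\,a(p_i,r).\tag{8}$$

By (3), $\sigma_i$ is an integral over $\gamma$ whose integrand equals

- $1$, if no bet is taken;
- $0$, if a bet on some $j\ne r$ is taken;
- $1+\theta\gamma-\sum_{l\in C_k}q_{k,l}\in[\frac12,\frac32]$, if the bet on $r$ is taken.

Let $\rho$ be as in (1) for the report $p_i$. By (7), no bet on a wrong outcome is taken when $\gamma\le\rho$. Hence $\sigma_i\ge\rho/2$.

If $\rho<\theta/2$, some wrong outcome has reported probability $1-\rho\ge3/4$. By (7), the bet on it is taken whenever $\gamma>2\rho/\theta$, so $\sigma_i\le3\rho/\theta$. If $\rho\ge\theta/2$, the same bound follows from $\sigma_i\le3/2$. Now (1) gives (8).

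When $r\notin C_k$, we have $f(v_k|V_{k-1})\ge a(p_{v_k},r)/2$. So (8) implies
$$\sum_k\sigma_{v_k}\le\frac{12}\theta f(V_m).\tag{9}$$

**The error term.** Let $X=\sum_k(Y_{u_k}-Y_{v_k})$. Its $k$-th term is $\theta\Delta_{k,r}$ if $r\in C_k$. Otherwise it is
$$-\langle q_k,\Delta_k\rangle=\frac{|q_k|-|q_{k+1}|}\lambda.$$
The sets $C_k$ increase with $k$. Let $k_0$ be the first $k\le m$ with $r\in C_k$, or $m+1$ if there is none. Since $\Delta_{k,r}=0$ for $k<k_0$,
$$X=\frac\varepsilon4-\frac{|q_{k_0}|}\lambda+\theta\sum_{k=1}^m\Delta_{k,r}.\tag{10}$$

Next, we show that
$$\sum_k\Delta_{k,r}\le5\sqrt{m\Lambda}.\tag{11}$$
If $\Lambda=m$, this follows from $|\Delta_{k,r}|\le2$. Suppose that $\Lambda=\ln(6N/\varepsilon)$. The vector $q_k$ changes only when $|q_k|\le\lambda$, so $|q_{m+1}|\le3\lambda/2$ and $q_{m+1,r}/q_{1,r}\le6N/\varepsilon$. Using $\ln(1+s)\ge s-s^2$ for $|s|\le1/2$, we get
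$$\Lambda\ge\sum_k\ln(1+\lambda\Delta_{k,r})\ge\lambda\sum_k\Delta_{k,r}-4\lambda^2m.$$
Substituting the value of $\lambda$ gives (11).

**Combining the bounds.** Let $O=\{o_1,\dots,o_m\}$ and $\mu=(m\Lambda)^{1/4}\ge1$. We claim that
$$f(O)\le22\mu f(V_m)+\varepsilon+4\Big(\sum_k\sigma_{o_k}-X\Big).\tag{12}$$
Recall that every $\sigma_i$ is nonnegative. There are three cases.

1. *$k_0=m+1$ and every group is active.* Then $X\le\varepsilon/4$ by (10), and $4\sum_k\sigma_{o_k}\ge\sum_ka(p_{o_k},r)\ge f(O)$ by (8).
2. *$k_0=m+1$ and some group is inactive.* Then $|q_{m+1}|>\lambda$, so (10) gives $\varepsilon-4X>4\ge f(O)$.
3. *$k_0\le m$.* Then $f(V_m)\ge1/2$, and (10) and (11) give $4X\le\varepsilon+10\mu$. The right side of (12) is at least $\mu\ge f(O)$.

Since
$$\sum_k\big(Z_{o_k}-Z_{v_k}+Y_{o_k}-Y_{u_k}\big)=\sum_k\sigma_{o_k}-X-\sum_k\sigma_{v_k},$$
inequalities (9) and (12) give Condition 1(b) with $B=4$ and $A=22\mu+48/\theta=118\mu$. Theorem 1 finishes the proof, because $(1-1/e)/118>1/200$, $1/A\le2\alpha$ and $64/A\le1$. ∎

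### A.4 A replacement lemma

Call experts $1,\dots,m$ specialists and the others decoys. Let $\mathcal D$ be a distribution over the data $(p_1,\dots,p_K,r)$ of one round.

**Lemma 1.** *Suppose that for each specialist $j$ there is a distribution $\mathcal D^j$ such that:*

*(i) $\mathbb E_{\mathcal D}\Psi\le\mathbb E_{\mathcal D^j}\Psi$ for every bounded measurable $\Psi(p_1,\dots,p_K,r)$ that is a proper score in $(p_j,r)$ for each value of the other reports;*

*(ii) $\mathcal D^j$ is invariant under permutations of the set consisting of $j$ and the decoys.*

*Draw the rounds independently from $\mathcal D$, and relabel the experts by one uniformly random permutation. Then any incentive-compatible algorithm chooses at most $m^2/(K-m+1)$ specialists per round, in expectation and on average over the rounds.*

*Proof.* Absorb the relabeling into the algorithm. The result is incentive-compatible and treats the experts symmetrically. Let $\bar\pi_j=\frac1T\sum_t\pi_{j,t}$.

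With all other rounds fixed, $\bar\pi_j$ is a function of any single round of the kind described in (i). Replacing $\mathcal D$ by $\mathcal D^j$ one round at a time therefore never decreases $\mathbb E\bar\pi_j$.

After all $T$ replacements, expert $j$ and the $K-m$ decoys have the same expected selection frequency, by (ii). These frequencies sum to at most $m$. Hence $\mathbb E\bar\pi_j\le m/(K-m+1)$ under $\mathcal D$ as well. Summing over $j$ proves the lemma. ∎

Write $\bar f(S)=\mathbb E_{\mathcal D}f(S)$. Since $S_t$ is independent of the data of round $t$, the algorithm earns $\sum_t\mathbb E\bar f(S_t)$. Also $\mathbb E\,\mathrm{OPT}\ge T\bar f([m])$. A lower bound on the expected regret under this random input implies the same bound for some fixed sequence.

### A.5 Proof of Theorem 4

We use only outcomes $0,1,2$. Set
$$\delta=m^{-1/4},\qquad\kappa=\frac1{4m},\qquad\beta=\frac1{m\delta},$$
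and define the reports
$$d_0=\frac{e_0+\delta e_2}{1+\delta},\qquad d_1=\frac{e_1+\delta e_2}{1+\delta},\qquad d_*=\frac{e_0+e_1+\delta e_2}{2+\delta}.$$

**Step 1: inequalities for every proper score $\Phi$.** Define
$$\Gamma_0=\Phi(e_0,0)-\Phi(e_1,0)\ge0,\qquad\Gamma_1=\Phi(e_1,1)-\Phi(e_0,1)\ge0,$$
$$\bar e=\tfrac12\big(\Phi(e_0,2)+\Phi(e_1,2)\big),\qquad\bar d=\tfrac12\big(\Phi(d_0,2)+\Phi(d_1,2)\big).$$

For $b\in\{0,1\}$, properness at $e_b$ gives $\Phi(e_b,b)\ge\Phi(d_b,b)$. Properness at $d_b$, against the report $e_b$, then gives $\Phi(d_b,2)\ge\Phi(e_b,2)$. Hence $\bar d\ge\bar e$.

Properness at $d_0$, $d_1$ and $d_*$ also gives
$$\begin{aligned}\Phi(d_0,0)+\delta\Phi(d_0,2)&\ge\Phi(d_*,0)+\delta\Phi(d_*,2),\\ \Phi(d_1,1)+\delta\Phi(d_1,2)&\ge\Phi(d_*,1)+\delta\Phi(d_*,2),\\ \Phi(d_*,0)+\Phi(d_*,1)+\delta\Phi(d_*,2)&\ge\Phi(e_1,0)+\Phi(e_1,1)+\delta\Phi(e_1,2).\end{aligned}$$
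Adding these and using $\Phi(e_b,b)\ge\Phi(d_b,b)$ yields the first inequality below. The second follows by exchanging 0 and 1.
$$\Phi(d_*,2)+\Phi(e_1,2)\le2\bar d+\frac{\Gamma_0}\delta,\qquad\Phi(d_*,2)+\Phi(e_0,2)\le2\bar d+\frac{\Gamma_1}\delta.\tag{13}$$

**Step 2: the distribution.** A *noisy version* of a bit $b$ is a random report that equals $e_b$ with probability $1-2\kappa$, and each of $d_0$ and $d_1$ with probability $\kappa$. Every decoy reports a noisy version of her own uniform bit, independently of everything else.

For a bit vector $x$, let $\tau(x)$ be its number of ones minus its number of zeros. For each $x\in\{0,1\}^m$, we create the following scenarios. All listed weights are multiplied by $2^{-m}$.

| Scenario | Weight | Outcome | Specialists' reports |
|---|---|---|---|
| A | $\beta\lvert\tau(x)\rvert$ | $0$ if $\tau(x)>0$, else $1$ | independent noisy versions of the bits $x_i$ |
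| B | $1+\kappa\lvert\tau(x)\rvert$ | $2$ | each $i$ reports $e_{x_i}$ |
| $\mathrm C_j$, for $j\in[m]$ | $\kappa$ | $2$ | $j$ reports $d_*$; each other $i$ reports $e_{x_i}$ |

For uniform $x$ we have $\mathbb E|\tau(x)|\le\sqrt m$. The total weights of types A, B and C are therefore at most $\delta$, at most $5/4$, and exactly $1/4$.

Let $\mathcal D$ be the distribution obtained by dividing by the total weight, which is at most $5/2$. Let $\mathcal D^j$ be the same, except that specialist $j$ makes an independent decoy report. Property (ii) of Lemma 1 is clear.

**Step 3: property (i).** Fix $\Psi$, the decoys' reports, and the bits $x_{-j}$ of the other specialists. We drop the common factor $2^{-(m-1)}$, average over $x_j$, and show that the replacement does not decrease the weighted sum of $\Psi$. By the symmetry between 0 and 1, assume that $n=\tau(x_{-j})\ge0$.

Each realization of the other specialists' reports turns $\Psi$ into a proper score for $j$. For any such score, put $\Gamma=\Gamma_0$ if $n\ge1$, and $\Gamma=(\Gamma_0+\Gamma_1)/2$ if $n=0$.

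*Scenarios $\mathrm C_i$ with $i\ne j$.* The bit $x_j$ is uniform here. The change is $\kappa\cdot2\kappa(\bar d-\bar e)\ge0$ for the corresponding score.

*Scenario A.* Specialist $j$ reports $d_0$ and $d_1$ with the same probabilities before and after the replacement, so those reports contribute no change. With the remaining probability $1-2\kappa$, her report $e_{x_j}$ is replaced by a uniform choice between $e_0$ and $e_1$.

If $n\ge1$, the outcome is 0 whenever the weight is positive. The weights are $\beta(n+1)$ for $x_j=1$ and $\beta(n-1)$ for $x_j=0$. If $n=0$, both weights are $\beta$ and the outcome is $1-x_j$. In either case, given the other reports, the change is
$$(1-2\kappa)\,\beta\,\Gamma/2\ge0.$$

From now on, let $\Phi$ be the score obtained when every other specialist $i$ reports $e_{x_i}$. In scenario A this happens with probability $(1-2\kappa)^{m-1}$. Since $(1-2\kappa)^m\ge1/2$, scenario A gains at least
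$$\beta\Gamma/4=\kappa\Gamma/\delta,\tag{14}$$
where $\Gamma$ now refers to $\Phi$.

*Scenarios B and $\mathrm C_j$.* Both use the score $\Phi$. Let $M\ge1$ be their combined weight. Before the replacement they contribute
$$\begin{cases}M\bar e+\kappa\big[\Phi(d_*,2)+\Phi(e_1,2)-2\bar e\big]&\text{if }n\ge1,\\ M\bar e+\kappa\big[\Phi(d_*,2)-\bar e\big]&\text{if }n=0.\end{cases}$$
Apply the first inequality of (13) when $n\ge1$, and the average of the two when $n=0$. In both cases the contribution is at most
$$M\bar e+2\kappa(\bar d-\bar e)+\kappa\Gamma/\delta.$$
After the replacement it is $M\bar e+2\kappa M(\bar d-\bar e)$. These scenarios thus lose at most $\kappa\Gamma/\delta$, which (14) makes up. This proves (i).

**Step 4: utilities.** By (1), for $b\in\{0,1\}$,
$$a(e_b,2)=0,\qquad a(d_b,2)\le2\delta,\qquad a(d_*,2)\ge1/4.$$
Before normalization, the team of all specialists earns at least $1/16$ from the scenarios of type C.

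A team's utility is at most 1, and at most the sum of its members' accuracies. A team with $h$ specialists therefore earns at most
$$\delta+h\kappa+\tfrac32\cdot m\cdot2\kappa\cdot2\delta=\tfrac52\delta+h\kappa.$$
The three terms on the left account for scenario A, the specialists on outcome 2, and the decoys on outcome 2.

Since $K-m\ge m^{5/4}$, Lemma 1 bounds the average of $h$ by $m\delta$. The algorithm thus earns at most $11\delta/4=44\delta/16$ per round before normalization. Its expected $\alpha$-regret is at least
$$\frac25\cdot\frac{\alpha-44\delta}{16}\,T=\frac{(\alpha-44\delta)\,T}{40}.\qquad∎$$

### A.6 Proof of Theorem 5

Fix $\omega\in(0,1]$. Let $\mathcal D$ be proportional to the following scenarios, in which every expert not mentioned reports $0$.

- For each specialist $j$, with weight $\omega$: she reports $1$ and the outcome is $0$.
- For each specialist $j$, with weight $1$: she reports $1$ and the outcome is $1$.
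- For each decoy, with weight $1$: she reports $x/(\omega+x)$, where $x$ is uniform on $[0,1]$, and the outcome is $1$.

In $\mathcal D^j$, specialist $j$ reports $0$ in her first scenario and $x/(\omega+x)$ in her second. Property (ii) of Lemma 1 holds.

For (i), only the case in which all other experts report $0$ matters. Let $\Phi$ be the resulting bounded proper score, and define
$$H(x)=\max_p\{\omega\Phi(p,0)+x\Phi(p,1)\}.$$
The maximum is attained at $p=x/(\omega+x)$. So $H$ is convex and Lipschitz, with subgradient $\Phi(x/(\omega+x),1)$ at $x$. Therefore
$$\omega\Phi(0,0)+\int_0^1\Phi\Big(\frac x{\omega+x},1\Big)dx=H(1)\ge\omega\Phi(1,0)+\Phi(1,1),$$
which is (i).

We compute utilities before normalization. Since $m\ge2$, every team earns $m\omega$ from outcome 0. On outcome 1, each specialist adds $1$ and each decoy adds
$$\int_0^1\Big(1-\frac{\omega^2}{(\omega+x)^2}\Big)dx=\frac1{1+\omega}.$$
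A team with $h$ specialists thus earns $m(1+\omega)-(m-h)\omega/(1+\omega)$. By Lemma 1, the algorithm's expected utility is at most
$$\left[1-\frac\omega{(1+\omega)^2}\Big(1-\frac m{K-m+1}\Big)\right]T\bar f([m]).\tag{15}$$
Taking $\omega=1$ proves (a).

For (b), take $m=2$ and $\omega=1/10$. When $K\ge21$, the bracket in (15) is at most $1-9/121$.

The ratio $\bar f(i|[K]\setminus\{i\})/\bar f(\{i\})$ is $10/11$ for a specialist and $50/61$ for a decoy, so $\bar f$ has curvature $11/61$. By the law of large numbers and bounded convergence,
$$\frac1T\,\mathbb E\Big[\Big(1-\frac{c_f}e\Big)\sum_tf_t([m])\Big]\longrightarrow\Big(1-\frac{11}{61e}\Big)\bar f([m]).$$
Since $\frac{11}{61e}<0.067<0.074<\frac9{121}$, the expected $(1-c_f/e)$-regret grows linearly in $T$. ∎
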